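\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\Mn}{\mathbb{M}_n}
\newcommand{\PP}{{\bf P}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\begin{document}
\begin{center}
{\bf\Large A SHORT PROOF OF CONSISTENCY FOR\\[2mm]
RELATIVE ENTROPY PROJECTION PURSUIT}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\it Touboul's projection pursuit algorithm estimates a density by correcting one marginal at a time, in a direction that minimises an estimated Kullback--Leibler divergence. His main theorem says that the output of each step converges almost surely to its theoretical counterpart. We give a short proof. Probability enters once, through a classical bound on the empirical measure of balls and slabs. The rest is deterministic: spreading each sample point over its own kernel bounds the empirical criterion by the true one, in all directions at once.}

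\section{Outline of the article}

Projection pursuit approximates a density $f$ on $\R^d$ by a simple density $g$ multiplied by functions of one-dimensional projections. The method goes back to Friedman, Stuetzle and Schroeder \cite{FSS} and to Huber \cite{H}. Throughout, $K(q,f)=\int q\ln(q/f)$, and $f_a$ denotes the marginal of $f$ in the direction $a$.

\subsection{Huber's approach}

The density $gf_a/g_a$ has the marginal of $f$ along $a$ and keeps the conditional laws of $g$. Huber's synthetic method chooses $a$ to minimise $K(f,gf_a/g_a)$, and starts again from the corrected density.

\subsection{Touboul's approach}

Touboul \cite{T} minimises $K(gf_a/g_a,f)$ instead. This gives densities $g^{(k)}$ and, from samples, estimates $\check g^{(k)}_n$. His main convergence result, Theorem 1 of \cite{T}, is that
$$\check g^{(k)}_n\longrightarrow g^{(k)}\quad\text{almost surely, for each }k.$$
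His argument goes through the uniform convergence of the empirical criterion and the theory of dual divergence estimators (see \cite{BK}). The companion paper \cite{T2} takes the same route, and we know of no other.

\subsection{Proposal}

Let $v_m=\frac1m\sum_i\phi_h(\cdot-Z_i)$ be a kernel estimate. For every function $w\geq0$,
\begin{equation}\label{spread}
\frac1m\sum_{i=1}^m\int\frac{w(x)}{v_m(x)}\,\phi_h(x-Z_i)\,dx=\int w(x)\,dx .
\end{equation}
The algorithm discards the points at which an estimated density is small. Near each remaining point, the relevant ratios $w/v_m$ are almost constant at the scale $h$. So (\ref{spread}) bounds their sample means by $(1+o(1))\int w$, whatever the direction. Fatou's argument supplies the lower bound, and compactness of the sphere ends the proof.

The last step is the classical one of Wald \cite{W}, in the epi-convergence form found in Hess \cite{He}. Delyon and Portier \cite{DP} study sample means of $w/v_m$, with rates, for a fixed compactly supported $w$; we do not use their results. Controlling a kernel estimate through the empirical measure of balls is also a known device, see Jiang \cite{J}.

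The statement in \cite{T} needs interpretation before it can be proved. One of its hypotheses cannot hold as printed, the regularity of the densities is left implicit, and the truncation is described in more than one way. Sections 2 and 3 give a precise statement. Appendix C derives our hypotheses from the conditions used in \cite{T} and explains the truncation. We make no claim about the rates, the limit laws or the limit in $k$ also announced there.

\section{The algorithm}

\subsection{The model}

Only the direction of $a$ matters, so $a$ ranges over the unit sphere $S$. For a density $v$, let $v_a(x)$ be the integral of $v$ over the hyperplane $\{z:a^\top z=a^\top x\}$. Marginals are thus viewed as functions on $\R^d$.

Put $g^{(0)}=g$; we do not need $g$ to be elliptical. At step $k$, write
$$p=g^{(k-1)},\qquad q_a=p\,\frac{f_a}{p_a},\qquad
a_k\in\arg\min_{a\in S}K(q_a,f),\qquad g^{(k)}=q_{a_k}.$$
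The functions to be estimated form the family
$$\cU=\{f,p\}\cup\{f_a,p_a:\ a\in S\}.$$

\subsection{The stochastic version}

We follow Section 2.2 and Appendix B of \cite{T}. Let $X_1,\dots,X_m$ be i.i.d.\ with density $f$, and $Y_1,\dots,Y_m$ i.i.d.\ with density $p$. Let $\phi_h$ be the density of $\mathcal N(0,h^2I_d)$, and set
$$f_m=\frac1m\sum_{i=1}^m\phi_{h_m}(\cdot-X_i),\qquad
p_m=\frac1m\sum_{i=1}^m\phi_{h_m}(\cdot-Y_i).$$
Their marginals are the kernel estimates built from the projected samples. So each $u\in\cU$ has a kernel estimate $u_m$. The algorithm uses $\hat u=u_m$, except that $\hat p=g$ and $\hat p_a=g_a$ when $k=1$. Put $\hat q_a=\hat p\hat f_a/\hat p_a$, which is a density.

Given a threshold $\theta_m>0$, let
$$D_m=\{x:\ \hat u(x)\geq\theta_m\text{ for all }u\in\cU\}.$$
Keep the $n$ indices $i$ for which $X_i,Y_i\in D_m$. Let $\Pn$ and $\Qn$ be the empirical measures of the retained $X_i$ and $Y_i$. The empirical criterion is
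$$\Mn(c,a)=\Qn\Big[\frac{\hat q_a}{\hat p}\ln\frac{\hat q_c}{\hat f}\Big]
-\Pn\Big[\frac{\hat q_c}{\hat f}-1\Big].$$
Exact integration is also allowed: $\Pn$ may be replaced by ${\bf 1}_{D_m}\hat f\,dx$, and $\Qn$ by ${\bf 1}_{D_m}\hat p\,dx$.

Two rules for the direction appear in \cite{T}, in Propositions 3 and 4. They minimise respectively
\begin{equation}\label{rules}
J_n(a)=\Mn(a,a)\qquad\text{and}\qquad J_n(a)=\sup_{c\in S}\Mn(c,a).
\end{equation}
We treat both. Let $\check a_k\in S$ satisfy $J_n(\check a_k)\leq\inf_SJ_n+o(1)$. The output of the step is
$$\check g^{(k)}_n=\hat q_{\check a_k}=\hat p\,\check r_k,
\qquad\text{where }\check r_k=\hat f_{\check a_k}/\hat p_{\check a_k}.$$
All limits are taken as $m\to\infty$. We shall see that $n/m\to1$.

\section{Results}

\subsection{Hypotheses}

Let $\omega(t)=\sup\{|u(x)-u(x')|:\ u\in\cU,\ |x-x'|\leq t\}$.

\begin{description}
\item[(A0)] The members of $\cU$ are positive and finite, and $\omega(t)\to0$ as $t\to0$.
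\item[(A1)] $K(q_{a_k},f)<\infty$, and every minimiser $b$ of $a\mapsto K(q_a,f)$ has $q_b=q_{a_k}$.
\item[(A2)] $h_m\to0$, $\theta_m\to0$, and $\omega(h_m)+\dfrac{\ln m}{mh_m^d}=o(\theta_m)$.
\end{description}

Hypothesis (A1) says that the target $g^{(k)}$ is well defined. It is automatic when the minimum is zero. Under (A0), sequences satisfying (A2) always exist. If $\omega(t)=O(t)$, then (A2) holds for the choice made in \cite{T}:
\begin{equation}\label{tuning}
h_m\asymp m^{-1/(4+d)},\qquad\theta_m=m^{-\nu},\qquad0<\nu<\frac1{4+d}.
\end{equation}

\begin{example}\rm
Let $f(x)=\zeta(x_1)\eta(x_2,\dots,x_d)$, with $\zeta$ a Gumbel density and $\eta$ standard Gaussian, as in Simulation 2 of \cite{T}. Let $g$ be Gaussian with the same mean and variance. Each marginal of $f$ is the density of $\alpha U+\sqrt{1-\alpha^2}\,V$, with $U\sim\zeta$ and $V\sim\mathcal N(0,1)$ independent. One of the two coefficients has modulus at least $1/\sqrt2$, so $\omega(t)=O(t)$. Moreover $q_{e_1}=f$. Hence (A0)--(A2) hold for $k=1$ with the choice (\ref{tuning}).
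\end{example}

\subsection{Convergence at the $k^{\text{th}}$ step}

\begin{theorem}\label{main}
Assume (A0)--(A2). Almost surely, every limit point of $\check a_k$ minimises $a\mapsto K(q_a,f)$, and
$$\check g^{(k)}_n\longrightarrow g^{(k)}$$
at every point, uniformly on compact sets, and in $L^1$. If the hypotheses hold at steps $1,\dots,k$, then the product $g\,\check r_1\cdots\check r_k$ also converges almost surely to $g^{(k)}$, uniformly on compact sets.
\end{theorem}

\subsection{Feeding the output back}

Section 3.1.2 of \cite{T} also writes the algorithm recursively, with $\check g^{(k-1)}_n$ standing for $g^{(k-1)}$. The previous output may serve as $\hat p$, or as the law from which the $Y_i$ are simulated. The same proof covers both uses.

\begin{corollary}\label{feed}
Theorem \ref{main} remains true after either or both of the following changes, the $L^1$ assertion being made when the output is a density.
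\begin{enumerate}
\item[(i)] The $\hat u$ are any positive estimates such that, almost surely, $\sup_{u\in\cU}|\hat u-u|=o(\theta_m)$ uniformly on $D_m$ and on each compact set.
\item[(ii)] Given the earlier data, the $Y_i$ are i.i.d.\ with a density $\pi_m$ such that $\|\pi_m-p\|_1=o(h_m^d\theta_m)$ almost surely.
\end{enumerate}
Suppose that $\check g^{(k-1)}_n\to p$ almost surely, uniformly on compact sets (resp.\ in $L^1$). Then the choice $\hat p=\check g^{(k-1)}_n$ satisfies (i) (resp.\ $\pi_m=\check g^{(k-1)}_n$ satisfies (ii)), provided the deterministic sequences $h_m,\theta_m$ of step $k$ tend to zero slowly enough.
\end{corollary}

Condition (i) is weaker than the requirement $y_m/\theta_m^2\to0$ that \cite{T} places on the uniform error $y_m$ of its estimates. The last assertion shows that (i) and (ii) can be met. It gives no explicit sequences, and we do not claim that (\ref{tuning}) is slow enough for these two variants.

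\section{Comparison of the two proofs}

The argument of \cite{T} rests on four ingredients. None is needed here.
\begin{itemize}
\item Its Proposition 10 asserts that the criterion converges uniformly in $a$. We use two one-sided bounds, which allow $K(q_a,f)$ to be discontinuous or infinite.
\item Its Proposition 11 treats the case of known $f$ by duality theory, with an integrable envelope. Identity (\ref{spread}) removes the envelope, and the inequality $\ln t\leq t-1$ handles the minimax rule.
\item Its Lemmas 7--9 and 12 concern compactness of sets of densities. We use only the compactness of $S$.
\item Its Lemma 6 uses complex analysis for the continuity of marginals in $a$. Here they inherit continuity from their kernel estimates.
\end{itemize}

\section*{Conclusion}

After truncation, every density in the criterion is known up to a factor $1+o(1)$ around each sample point. With identity (\ref{spread}), this is enough for consistency, and no limit theorem for the criterion itself is required.

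\appendix
\section{Reminders}

We use Scheff\'e's lemma: densities that converge pointwise to a density converge in $L^1$. We also use the relative deviation inequalities of Vapnik and Chervonenkis, proved in \cite[Section 3]{CGM}.

\begin{property}\label{VC}
Let $\mu_m$ be the empirical measure of $m$ i.i.d.\ points with law $\mu$. Let $\mathcal B$ be a class of sets of VC dimension $V$, for which the suprema below are measurable. For $t>0$, with $0/0=0$, each of the events
$$\sup_{B\in\mathcal B}\frac{\mu(B)-\mu_m(B)}{\sqrt{\mu(B)}}>t,\qquad
\sup_{B\in\mathcal B}\frac{\mu_m(B)-\mu(B)}{\sqrt{\mu_m(B)}}>t$$
has probability at most $4(2m+1)^Ve^{-mt^2/4}$.
\end{property}

Take for $\mathcal B$ the open balls and the open slabs $\{\alpha<a^\top z<\beta\}$. This class has finite VC dimension, and the suprema reduce to a countable subclass. By the Borel--Cantelli lemma there is a constant $C=C(d)$ such that, almost surely, for large $m$,
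\begin{equation}\label{balls}
\sup_{B\in\mathcal B}\big|\sqrt{\mu_m(B)}-\sqrt{\mu(B)}\big|\leq C\sqrt{\frac{\ln m}{m}}.
\end{equation}

\section{Study of the sample}

We assume (A0) and (A2). Cutting a segment into pieces shows that $\omega(rt)\leq(1+r)\omega(t)$. The two lemmas below are proved in Appendix D.

\begin{lemma}\label{kernel}
Almost surely, $\displaystyle\sup_{u\in\cU}\big\|\sqrt{u_m}-\sqrt u\big\|_\infty=o(\sqrt{\theta_m})$.
\end{lemma}

Fix an outcome for which this holds. The same bound holds for $\hat u$, which is $u_m$ or $u$. There are three consequences.

\begin{description}
\item[(B1)] The functions $\sqrt{f_a(x)}$ and $\sqrt{p_a(x)}$ are continuous in $(a,x)$, being uniform limits of continuous functions. So on each compact set all members of $\cU$ lie between two positive constants. Hence $D_m$ eventually contains any given compact set, and $\hat q_{b_m}\to q_b$ uniformly on compact sets whenever $b_m\to b$.

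\item[(B2)] By Scheff\'e's lemma, $f_m\to f$ and $p_m\to p$ in $L^1$. Since $h_m\to0$, the empirical measures of the full samples converge weakly to $f\,dx$ and $p\,dx$. With (B1), this gives $n/m\to1$. So $\Pn$ and $\Qn$ have the same weak limits.

\item[(B3)] Let $R_m=\sqrt{\theta_m/\omega(h_m)}$. Then $R_m\to\infty$ and $\omega(R_mh_m)=o(\theta_m)$. If $z\in D_m$ and $|x-z|\leq R_mh_m$, both $\sqrt{u(x)}$ and $\sqrt{u_m(x)}$ are within $o(\sqrt{\theta_m})$ of $\sqrt{\hat u(z)}\geq\sqrt{\theta_m}$. Therefore
$$\frac{u(x)}{\hat u(z)}\to1\qquad\text{and}\qquad\frac{u_m(x)}{\hat u(z)}\to1,$$
uniformly in such $x,z$ and in $u\in\cU$.
\end{description}

Call $H:(0,\infty)^2\to(0,\infty)$ {\it admissible} if $\ln H(s,t)$ is a Lipschitz function of $(\ln s,\ln t)$. The functions $s$ and $t$ are admissible. So is
$$F(s,t)=s\ln(s/t)+t.$$
Indeed $F\geq\max(s,t/2)$, so $|s\,\partial_sF|=|F+s-t|\leq3F$ and $|t\,\partial_tF|=|t-s|\leq2F$.

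\begin{lemma}\label{means}
Let $H$ be admissible, and let $(\lambda_n,v)$ be $(\Pn,f)$ or $(\Qn,p)$. Put
$$I_m(a)=\lambda_n\Big[\frac{H(\hat q_a,\hat f)}{\hat v}\Big],\qquad
I(a)=\int H(q_a,f)\,dx\in(0,\infty].$$
Then
\begin{enumerate}
\item[(a)] $I_m(a)\leq(1+o(1))\,I(a)$, uniformly in $a\in S$;
\item[(b)] $\liminf I_m(b_m)\geq I(b)$ along any subsequence on which $b_m\to b$.
\end{enumerate}
\end{lemma}

\section{Discussion of the hypotheses}

This appendix relates our statement to that of \cite{T}. The proofs do not use it.

\subsection{On (A1)}

Hypotheses $(H'1)$--$(H'3)$ of \cite{T} concern
$$\PP M(c,a)=\int q_a\ln(q_c/f)\leq K(q_a,f),$$
with equality at $c=a$. As printed, $(H'1)$ requires $\PP M(2a_k,a)<\PP M(a_k,a)$, although the two sides are equal. So directions must be taken up to scale.

With that convention, take $c=a_k$. Then $(H'2)$ gives $K(q_{a_k},f)<\infty$, and $(H'3)$ gives
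$$K(q_{a_k},f)<\PP M(a_k,a)\leq K(q_a,f)\qquad(a\in S,\ a\neq\pm a_k).$$
These imply (A1). We do not use $(H'1)$.

\subsection{On (A0) and (A2)}

Positivity comes from $(H'0)$. Equicontinuity is not listed in \cite{T}, but the proof of its Proposition 10 relies on $\sup_{u\in\cU}\|u_m-u\|_\infty\to0$. For fixed $m$ the $u_m$ share a Lipschitz constant, so this convergence forces $\omega(t)\to0$.

To choose $\theta_m$, \cite{T} takes $h_m\asymp m^{-1/(4+d)}$ and bounds the bias
$$\beta=\sup_{u\in\cU}\|u*\phi_h-u\|_\infty$$
by $O(h^2)$ (its Lemma 13). It then requires $m^{-2/(4+d)}=o(\theta_m^2)$. The bias bound is in effect a smoothness assumption, and these conditions imply (A2). To see this, write
$$u=u*\phi_{h\sqrt N}+(u-u*\phi_h)+\sum_{j=1}^{N-1}(u-u*\phi_h)*\phi_{h\sqrt j}.$$
A translation of length at most $h$ changes $\phi_{h\sqrt j}$ by at most $j^{-1/2}$ in $L^1$. The family $\cU$ is uniformly bounded, since $u\leq\beta+h^{-d}$ for any one small $h$. Hence $\omega(h)=O(N^{-1/2}+\beta\sqrt N)$. Taking $N=\lceil1/\beta\rceil$ gives $\omega(h_m)=O(\sqrt\beta)=o(\theta_m)$. Finally $\ln m/(mh_m^d)\asymp m^{-4/(4+d)}\ln m=o(\theta_m)$.

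\subsection{On the truncation}

Section 2.2 of \cite{T} asks that the estimates be bounded below by $\theta_m$, and $D_m$ expresses this. Its Appendix B builds the estimates from the full sample, as we do, but lists only the tests $f_m(X_i)\geq\theta_m$ and $g_b(Y_i)\geq\theta_m$ for all $b$. These leave the denominator $f_m(Y_i)$ uncontrolled, and the criterion can then diverge.

For example, take $d=2$, the choice (\ref{tuning}), independent samples and $g$ standard Gaussian. Let $f\propto\exp(-\kappa x_1^4-x_2^2/2)$, with $\kappa$ giving unit variance. At $a=e_2$ we have $K(q_a,f)=K(g,f)<\infty$.

Put $\rho=(\ln m)^{1/3}$. With probability tending to one, no $X_i$ has first coordinate above $\rho$, while a proportion $m^{-o(1)}$ of the pairs pass both tests and have $Y_i\in[\rho+1,\rho+2]\times[0,1]$. At these points $\hat q_a/g\to1$ and $f_m\leq h_m^{-2}e^{-1/(2h_m^2)}$. Together they contribute at least $m^{1/3-o(1)}$ to $\Mn(a,a)$. The other terms of the first mean are at least $-f_m(Y_i)/g(Y_i)$, which has expectation $-1$, and the second mean is $O_{\PP}(m^\nu)$. Thus, with the shorter list of tests, $\Mn(a,a)\to\infty$ in probability.

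\section{Proofs}

\noindent{\bf Proof of Lemma \ref{kernel}.}
Let $h=h_m\leq1$. We have $u_m(x)=\int\psi\,d\mu_m$, where $\mu_m$ is the empirical measure of one of the two samples and $\psi$ is a Gaussian kernel in $d$ variables or in one. The function $\psi$ is at most $h^{-d}$, and its level sets $\{\psi>s\}$ are balls or slabs. Hence
$$u_m(x)=\int_0^{h^{-d}}\mu_m(\psi>s)\,ds,\qquad
\E u_m(x)=\int_0^{h^{-d}}\mu(\psi>s)\,ds.$$
By (\ref{balls}) and the triangle inequality in $L^2(ds)$, almost surely, for large $m$ and all $u,x$,
$$\big|\sqrt{u_m(x)}-\sqrt{\E u_m(x)}\big|\leq C\sqrt{\frac{\ln m}{mh^d}}=o(\sqrt{\theta_m}).$$
Also $\E u_m(x)=\E u(x+hG)$ with $G\sim\mathcal N(0,I_d)$. This differs from $u(x)$ by at most $(1+\E|G|)\,\omega(h)=o(\theta_m)$. We conclude with $|\sqrt s-\sqrt t|\leq\sqrt{|s-t|}$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{means}.}
(a) Let $(Z_i)$ be the sample from which $v_m$ is built. By (B3) and admissibility, there is a sequence $\varepsilon_m\to0$ such that
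$$\frac{H(\hat q_a,\hat f)}{\hat v}(Z_i)\leq(1+\varepsilon_m)\,\frac{H(q_a,f)}{v_m}(x)$$
for all $a\in S$, all retained $i$ and all $x$ with $|x-Z_i|\leq R_mh_m$. Integrate over this ball against $\frac1m\phi_{h_m}(x-Z_i)\,dx$, and sum over the retained $i$. By (\ref{spread}),
$$\frac nm\,\PP(|G|\leq R_m)\,I_m(a)\leq(1+\varepsilon_m)\,I(a).$$
The factor in front of $I_m(a)$ tends to $1$. In the case of exact integration, (a) follows directly from (B3) with $x=z$.

(b) Let $\chi$ be continuous with compact support and $0\leq\chi\leq1$. By (B1) and (B2),
$$I_m(b_m)\geq\lambda_n\Big[\chi\,\frac{H(\hat q_{b_m},\hat f)}{\hat v}\Big]
\longrightarrow\int\chi\,H(q_b,f)\,dx.$$
Let $\chi$ increase to $1$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.}
For $H=s$ or $H=t$ we have $I\equiv1$. Since $S$ is compact, Lemma \ref{means} shows that
$$\Pn[\hat q_a/\hat f],\qquad\Qn[\hat q_a/\hat p],\qquad\Qn[\hat f/\hat p]$$
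tend to $1$ uniformly in $a$. Using $\ln t\leq t-1$, we get, uniformly in $a$ and $c$,
$$\Mn(c,a)-\Mn(a,a)\leq\Qn\Big[\frac{\hat q_c-\hat q_a}{\hat p}\Big]
-\Pn\Big[\frac{\hat q_c-\hat q_a}{\hat f}\Big]=o(1).$$
So both criteria in (\ref{rules}) satisfy, uniformly in $a$,
$$J_n(a)=\Qn\big[F(\hat q_a,\hat f)/\hat p\big]-1+o(1),$$
while $K(q_a,f)=\int F(q_a,f)-1$.

Every subsequence has a further subsequence along which $\check a_k$ converges to some $b\in S$. Along it, Lemma \ref{means} with $H=F$ gives
$$K(q_b,f)\leq\liminf J_n(\check a_k)\leq\limsup J_n(a_k)\leq K(q_{a_k},f).$$
Thus $b$ is a minimiser, and $q_b=g^{(k)}$ by (A1). By (B1), $\check g^{(k)}_n=\hat q_{\check a_k}\to g^{(k)}$ uniformly on compact sets. The limit does not depend on the subsequence, so the whole sequence converges. Scheff\'e's lemma gives convergence in $L^1$.

Finally, $\check r_k=\check g^{(k)}_n/\hat p\to g^{(k)}/g^{(k-1)}$ uniformly on compact sets. Multiplying these limits over the steps proves the assertion about the product.\hfill$\Box$

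\bigskip
\noindent{\bf Proof of Corollary \ref{feed}.}
Statements (B1)--(B3) use the bound $|\sqrt{\hat u}-\sqrt u|=o(\sqrt{\theta_m})$ only on $D_m$ and on compact sets, where (i) provides it. Under (ii), apply Property \ref{VC} conditionally on the earlier data. Its bound does not depend on the law, so (\ref{balls}) holds with $\mu=\pi_m\,dx$. The conditional mean of each kernel estimate built from the $Y_i$ moves by at most $h_m^{-d}\|\pi_m-p\|_1=o(\theta_m)$. So Lemma \ref{kernel} still holds, and the rest of the proof is unchanged.

For the last assertion, note that $\{f\geq1/j\}$ is compact, because $f$ is a uniformly continuous density. Put
$$e_m(j)=j\sup_{\{f\geq1/j\}}|\check g^{(k-1)}_n-p|
\qquad\big(\text{resp. }e_m(j)=j\,\|\check g^{(k-1)}_n-p\|_1\big).$$
For each $j$, $e_m(j)\to0$ almost surely. Choose $m_1<m_2<\cdots$ such that $\PP(\sup_{m\geq m_j}e_m(j)>1/j)\leq2^{-j}$, and set $j_m=j$ for $m_j\leq m<m_{j+1}$. By Borel--Cantelli, $e_m(j_m)\to0$ almost surely.

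Take any sequences that satisfy (A2) and $h_m^d\theta_m\geq2/j_m$ for large $m$. They exist: choose $h_m$ tending to zero slowly, and then $\theta_m$. In the second case, (ii) follows at once. In the first case, Lemma \ref{kernel} gives $D_m\subset\{f\geq\theta_m/2\}\subset\{f\geq1/j_m\}$ for large $m$. The last set eventually contains any given compact set, and on it the error is at most $e_m(j_m)/j_m=o(\theta_m)$. This is the bound required of $\hat p$ in (i); the other estimates are unchanged and are covered by Lemma \ref{kernel}.\hfill$\Box$

\end{document}
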